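\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{\sc The Optimal Lundberg Exponent When Premiums Must Follow an Unobservable Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurance company faces light-tailed compound Poisson claims whose rate and size distribution change at unobservable times, in ways that can only raise the fair premium. It may revise its premium on the basis of the claims, and it wants to avoid both ruin and ever charging more than the fair premium of the current regime. We find the exact exponential rate at which the smallest sum of these two probabilities decays in the initial capital. This is done for finitely many regimes, and for a single change to a random rate with any compactly supported prior. For finitely many regimes we give an explicit policy that is optimal up to a polynomial factor. If only the rate changes, and its prior is supported on an interval starting at the old rate, the exponent is given by an ordinary differential equation. As the safety loading tends to zero, not observing the change then divides the Lundberg exponent by $\exp(2\arctan\varsigma/\varsigma)$, where $\varsigma$ is the coefficient of variation of a claim. This is $e^{\pi/2}$ for exponential claims and $e^2$ for constant claims. In the same limit, any fixed number of premium changes loses an unbounded factor.
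\end{abstract}

\section{Introduction}

A company with initial capital $u$ pays claims $Y_1,Y_2,\dots$, whose total up to time $t$ is $X_t$, and collects premiums at rate $P_t$. Its surplus and its ruin time are
\begin{equation}
U_t=u+\int_0^tP_s\,ds-X_t,\qquad T\triangleq\inf\{t\ge0:U_t<0\}.
\end{equation}
Suppose that $X$ is a compound Poisson process with a known law, and that the premium is $1+\eta$ times the expected claim amount per unit time. Under Cram\'er's condition the ruin probability is of order $e^{-Ru}$, where the Lundberg exponent $R>0$ solves
\begin{equation}\label{eq:R}
\E e^{RY}-1=(1+\eta)R\,\E Y
\end{equation}
and $Y$ is a generic claim; see \cite{AA}.

Bayraktar and Poor \cite{BP} asked when the premium should be changed if the claim rate or the claim size distribution shifts at an unobservable time, and the new rate is itself unknown. Their motivation is that the company should survive and keep its profit level unchanged. The problem they analyze is to minimize the false alarm probability plus a multiple of the expected detection delay, mainly for a new rate with two possible values. That criterion involves neither the surplus nor the level of the new premium.

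In this paper we take the two original aims as the criterion. Each regime has a \emph{tariff}, the premium that the company would charge if it knew the regime. A \emph{policy} is a nonnegative, right-continuous, locally bounded process $P$ adapted to the claims. Let $O$ be the event that $P_t$ exceeds the tariff of the current regime for some $t\ge0$. We call this \emph{overcharging}. The minimal risk is
\begin{equation}\label{eq:V}
V(u)\triangleq\inf_P\big[\P(O)+\P\{T<\infty\}\big].
\end{equation}
If there is a single change at time $\theta$, and the premium moves from the old tariff to a known higher one at a stopping time $\tau$, then $O$ is the false alarm $\{\tau<\theta\}$. So (\ref{eq:V}) keeps the first term of the usual Bayes risk and replaces the delay by ruin. A fixed weight on either term would affect only the constants below.

Throughout, claims are light-tailed in the sense of Assumption (A) below, the claim size distributions of the regimes are mutually equivalent, and a change of regime never lowers the tariff. We prove the following.

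\begin{enumerate}
\item For finitely many regimes that follow a hidden Markov chain,
\[
c\,e^{-u/M}\le V(u)\le Cu^de^{-u/M}
\]
for large $u$, where $M$ is computed by solving finitely many scalar equations (Theorem~\ref{thm:finite}). The upper bound is attained by a policy that raises the premium when the surplus falls below a piecewise linear function of the logarithms of posterior odds. This covers the two models of \cite{BP}: separate change times for rate and size, and a new rate with two values.

\item For one change to a random rate with an arbitrary compactly supported prior, $-u^{-1}\log V(u)$ converges. The limit depends on the prior only through its support (Theorem~\ref{thm:general}). Here the posterior is in general infinite dimensional.

\item Suppose that only the rate changes and that the support is an interval starting at the old rate. Then the limit is given by an ordinary differential equation (Theorem~\ref{thm:ode}). It is at least
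\[
R\,\exp\{-2(1+\eta)\arctan\varsigma/\varsigma\},
\]
however long the interval is, where $\varsigma$ is the coefficient of variation of $Y$. This bound is sharp as $\eta\downarrow0$ (Corollary~\ref{cor:constant}). A company that observes the regime has exponent $R$. With exponential claims and a small loading, one that does not observe it therefore needs about $e^{\pi/2}\approx4.81$ times as much capital to reach the same small risk.

\item In the setting of item 3, the optimal exponent is of order $\eta$ as $\eta\downarrow0$. With at most $k$ premium changes it is $O(\eta^{1+1/(2^k-1)})$ (Proposition~\ref{prop:k}). A single alarm followed by a single new premium thus gives $O(\eta^2)$ at best.
\end{enumerate}

The Poisson disorder problem with a known new rate was solved in \cite{PS}, and compound Poisson versions in \cite{Ga,DS}. A random new rate was introduced in \cite{BDK} and combined with claim sizes in \cite{BP}. Exponential delay penalties appear in \cite{Po}, and first-order delay optimality for general priors in \cite{Ta}. In ruin theory, Markov-modulated claims with a prescribed premium are treated in \cite{As89}. Premiums that adapt to the observed claims are studied in \cite{Du,As99,LLW,TL,ACT,MP}. These papers find the ruin probability, or its asymptotics, under a given rule. To our knowledge the best exponent over all rules, with overcharging penalized, has not been determined before, even for two regimes.

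Several of our tools are classical. The reference measure and the filter are those of \cite{BDK,BP}. Geometric means of likelihoods go back to Chernoff \cite{Ch}, lower bounds through an intermediate law to Hoeffding \cite{Ho}, and exponential martingales in the surplus are standard in ruin theory \cite{AA}. The new ingredient is a finite family of such geometric means, built recursively, that gives both bounds.

The paper is organized as follows. Section~\ref{sec:ref} describes the model under a reference measure. Section~\ref{sec:exp} constructs $M$ and states the result for finitely many regimes, and Section~\ref{sec:bounds} proves it. Section~\ref{sec:general} treats general priors. Section~\ref{sec:k} limits the number of premium changes.

\section{A Reference Probability Measure}\label{sec:ref}

The regime $J$ is an unobserved Markov chain on $\{0,\dots,n\}$ with jump rates $a_{kj}$, where $a_{kj}=0$ unless $k<j$. Put $\lambda_j\triangleq\sum_la_{jl}$. We write $k\preceq j$ if $j$ can be reached from $k$, allowing $k=j$, and $k\prec j$ if in addition $k\ne j$. We assume that $\P\{J_0=0\}>0$ and that $0\preceq j$ for all $j$.

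In regime $j$ the claims are compound Poisson with L\'evy measure $\nu_j$, a finite nonzero measure on $(0,\infty)$. Its total mass $|\nu_j|$ is the claim rate. The $\nu_j$ are mutually equivalent, and $f_j\triangleq d\nu_j/d\nu_0$. The tariffs satisfy $p_0\le\dots\le p_n$.

\medskip\noindent\textbf{Assumption (A).} For every $j$ we have $p_j>\int y\,\nu_j(dy)$, the equation
\begin{equation}\label{eq:Rj}
\int(e^{R_jy}-1)\,\nu_j(dy)=p_jR_j+\lambda_j
\end{equation}
has a root $R_j>0$, and there is $r>R_j$ with $\int e^{ry}\nu_k(dy)<\infty$ for all $k\preceq j$.

\medskip
For example, (A) holds for exponential claims with a positive loading if no change lowers the mean claim size. The model of \cite{BP} with independent change times for the rate and the size has four regimes: neither change, one of the two, or both. It fits the above when each change raises the tariff. We keep all four regimes, because merging the two changes into one would alter the law of the later claims.

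To handle continuous priors we also allow a small perturbation. Let $0\le\delta\le1/2$, and let $w=(w_0,\dots,w_n)$ be an unobserved random vector in $[1-\delta,1+\delta]^{n+1}$, independent of $J$. In the \emph{$\delta$-perturbed model}, regime $j$ has L\'evy measure $w_j\nu_j$ and tariff $w_jp_j$. The original model is the case $\delta=0$.

Let $(\F_t)$ be the natural filtration of $X$, which is right-continuous. Let $\sigma_k$ be the claim times and $N(dt,dy)$ the jump measure of $X$. Under the reference measure $\P_0$, the pair $(J,w)$ keeps its law, and $X$ is an independent compound Poisson process with L\'evy measure $\nu_0$. On $\F_t\vee\sigma(J,w)$ the density of $\P$ with respect to $\P_0$ is
\[
Z_t=\exp\Big\{-\int_0^t\big(w_{J_s}|\nu_{J_s}|-|\nu_0|\big)ds\Big\}\prod_{\sigma_k\le t}w_{J_{\sigma_k}}f_{J_{\sigma_k}}(Y_k).
\]
Define the unnormalized posterior $q_t(j)\triangleq\E_0[Z_t1_{\{J_t=j\}}\mid\F_t]$. For a stopping time $\sigma$ and an event $B\in\F_\sigma$ contained in $\{\sigma<\infty\}$,
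\begin{equation}\label{eq:bayes}
\P(B\cap\{J_\sigma=j\})=\E_0[q_\sigma(j);B].
\end{equation}
Applying the product rule to $Z_t1_{\{J_t=j\}}$ and conditioning on $X$ gives
\begin{equation}\label{eq:filter}
\begin{split}
dq_t(j)={}&\Big[\sum_ka_{kj}q_t(k)-\big(\lambda_j+\hat w_t(j)|\nu_j|-|\nu_0|\big)q_t(j)\Big]dt\\
&+q_{t-}(j)\int\big(\hat w_{t-}(j)f_j(y)-1\big)N(dt,dy).
\end{split}
\end{equation}
Here $\hat w_t(j)\in[1-\delta,1+\delta]$ is the posterior mean of $w_j$ given $J_t=j$. When $\delta=0$ this is a closed linear system.

\section{The Optimal Exponent}\label{sec:exp}

For a nonzero vector of weights $\xi\in[0,\infty)^{n+1}$ put
\[
|\xi|\triangleq\sum_j\xi_j,\qquad s_j\triangleq\xi_j/|\xi|,\qquad f^\xi\triangleq\prod_jf_j^{s_j},
\]
and
\begin{equation}\label{eq:K}
K(\xi)\triangleq|\xi|\int e^{y/|\xi|}f^\xi(y)\,\nu_0(dy)-\sum_j\xi_j(\lambda_j+|\nu_j|).
\end{equation}
If $e_j$ is the $j$th unit vector, then (\ref{eq:Rj}) says that $K(e_j/R_j)=p_j$. In general, $K(\xi)$ is the premium at which $e^{-U_t/|\xi|}$ times a geometric mean of the likelihoods of the regimes is a martingale.

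We use two operations on weights.
\begin{itemize}
\item The \emph{top-up} $H_i\xi\triangleq\xi+xe_i$, where $x$ is the smallest nonnegative number with $K(\xi+xe_i)\le p_i$.
\item The \emph{move} $\xi^{j\to k}\triangleq\xi-\xi_je_j+\xi_je_k$, defined when $\xi_j>0$ and $k\prec j$.
\end{itemize}
Set $\Xi_{n+1}\triangleq\emptyset$. For $i=n,\dots,0$, let $\Xi_i$ be the smallest set that contains $\Xi_{i+1}$ and $e_i/R_i$ and is closed under $H_i$ and under the moves $j\to k$ with $k\ge i$. The vectors in $\Xi_i$ are supported on $\{i,\dots,n\}$. Define
\begin{equation}\label{eq:M}
M\triangleq\max_{\xi\in\Xi_0}|\xi|.
\end{equation}

\begin{lemma}\label{lem:weights}
\emph{(i)} $K$ is nonincreasing in each coordinate.

\emph{(ii)} The sets $\Xi_i$ are well defined and finite. If $\xi\in\Xi_i$ and $H_i\xi\ne\xi$, then $K(H_i\xi)=p_i$.

\emph{(iii)} Every $\xi\in\Xi_0$ has $|\xi|\ge1/\max_jR_j$. There is $\rho_0>1$ such that, for every $\xi\in\Xi_0$ and every choice of states $k_j\preceq j$,
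\begin{equation}\label{eq:integrable}
\int e^{\rho_0y/|\xi|}\prod_jf_{k_j}^{s_j}\,d\nu_0<\infty.
\end{equation}
\end{lemma}

\begin{proof}
For each $y$,
\begin{equation}\label{eq:var}
|\xi|e^{y/|\xi|}f^\xi-\sum_j\xi_jf_j=\max_{h>0}\Big\{hy-\sum_j\xi_j\Big(h\log\frac h{f_j}-h+f_j\Big)\Big\},
\end{equation}
with the maximum at $h=e^{y/|\xi|}f^\xi$. The terms in round brackets are nonnegative, which gives (i).

Call $\xi$ \emph{heavy} if $\xi_j\ge1/R_l$ for some $j\preceq l$. The vectors $e_i/R_i$ are heavy, and both operations preserve this property. For such $\xi$ and $j$, H\"older's inequality bounds the integral in (\ref{eq:integrable}) by
\[
\Big(\int e^{\rho_0y/\xi_j}\,\nu_{k_j}(dy)\Big)^{s_j}\prod_{j'\ne j}|\nu_{k_{j'}}|^{s_{j'}}.
\]
By (A), this is finite for $\rho_0$ close to $1$. This proves (iii) and shows that $K(\xi)<\infty$.

By (\ref{eq:var}) and dominated convergence, $x\mapsto K(\xi+xe_i)$ is continuous. By (i), it is at most $p_i$ once the $i$th coordinate reaches $1/R_i$. So $H_i\xi$ exists, and $K(H_i\xi)=p_i$ if $x>0$.

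Finally, a move strictly decreases the nonnegative integer $\sum_{j:\xi_j>0}(j-i)$. The top-up $H_i$ does not change this integer, and $H_iH_i=H_i$. Hence only boundedly many successive operations can change a vector, and $\Xi_i$ is finite.
\end{proof}

\begin{theorem}\label{thm:finite}
Consider the model of Section~\ref{sec:ref} with $\delta=0$, under Assumption \emph{(A)}. There are positive constants $c,C,d$ such that for all large $u$
\[
c\,e^{-u/M}\le V(u)\le Cu^de^{-u/M}.
\]
The upper bound is attained by the policy of Section~\ref{sec:upper} with $\rho=1-1/u$, which raises the premium at most $n$ times.
\end{theorem}

In particular, the least capital at which the risk can be kept below $\varepsilon$ is $M\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$.

\begin{remark}
For two regimes with $p_0<p_1$ we get $M=\max\{1/R_0,\,1/R_1+x\}$, where $x>0$ solves $K(x,1/R_1)=p_0$. If $\Pi_t$ is the posterior probability that the change has occurred, the policy raises the premium as soon as
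\[
1-\Pi_t\le e^{-\rho R_1U_t}.
\]
The false alarm probability is thus compared with a Lundberg bound for the current surplus, and not with a constant.
\end{remark}

Both halves of the proof use
\[
\kappa_i(\rho,\xi)\triangleq\int e^{\rho y/|\xi|}f^\xi\,d\nu_0-\sum_js_j(\lambda_j+|\nu_j|)-\frac{\rho p_i}{|\xi|},
\]
for which $\kappa_i(1,\xi)=(K(\xi)-p_i)/|\xi|$, and the positive constants
\[
a_*\triangleq\frac1{4M^2}\int y^2\min_jf_j\,d\nu_0,\qquad b_*\triangleq\max_j(\lambda_j+|\nu_j|)+p_n\max_jR_j.
\]

\begin{lemma}\label{lem:margin}
Let $\xi\in\Xi_0$. If $K(\xi)\le p_i$ and $1/2\le\rho\le1$, then $\kappa_i(\rho,\xi)\le-a_*(1-\rho)$. If $K(\xi)=p_i$ and $1\le\rho<\rho_0$, then $\kappa_i(\rho,\xi)\ge a_*(\rho-1)$.
\end{lemma}

\begin{proof}
The number $D\triangleq\sum_js_j(\lambda_j+|\nu_j|)-\int f^\xi d\nu_0$ is nonnegative by the arithmetic-geometric mean inequality. Expanding the exponentials gives
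\[
\kappa_i(\rho,\xi)-\rho\,\kappa_i(1,\xi)=(\rho-1)D+\sum_{l\ge2}\frac{\rho^l-\rho}{l!\,|\xi|^l}\int y^lf^\xi\,d\nu_0.
\]
All terms on the right have the sign of $\rho-1$. Keep the term $l=2$.
\end{proof}

\section{Upper and Lower Bounds on the Minimal Risk}\label{sec:bounds}

In this section we work in the $\delta$-perturbed model. The sets $\Xi_i$ and the number $M$ are those of the unperturbed model.

\subsection{The Policy}\label{sec:upper}

Fix $\rho\in[1/2,1)$. The policy runs through stages $i=0,\dots,n$. Stage $i$ is the interval $[\tau_{i-1},\tau_i)$, where $\tau_{-1}=0$ and $\tau_n=\infty$. During stage $i$ the premium is $(1-\delta)p_i$. After ruin it is zero.

In stage $i$ we use the posterior restricted to the event that no earlier increase was premature:
\[
q^i_t(j)\triangleq\E_0\big[Z_t1_{\{J_t=j,\ J_{\tau_l}>l\text{ for all }l<i\}}\mid\F_t\big],\qquad t\ge\tau_{i-1}.
\]
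It solves (\ref{eq:filter}) with its own $\hat w$, and it vanishes for $j<i$. At time $\tau_i$ we pass from $q^i$ to $q^{i+1}$ by setting coordinate $i$ to zero. For $\xi\in\Xi_i$ put
\begin{equation}\label{eq:G}
A_t(j)\triangleq\sum_{k\preceq j}q^i_t(k),\qquad G^\xi_t\triangleq e^{-\rho U_t/|\xi|}\prod_jA_t(j)^{s_j}.
\end{equation}
Stage $i<n$ ends at
\begin{equation}\label{eq:tau}
\tau_i\triangleq\inf\Big\{t\ge\tau_{i-1}:\ q^i_t(i)\le\max_{\xi\in\Xi_{i+1}}G^\xi_t\Big\}.
\end{equation}
Equivalently, the premium is raised as soon as
\[
\rho\,U_t\le\max_{\xi\in\Xi_{i+1}}\sum_j\xi_j\log\frac{A_t(j)}{q^i_t(i)}.
\]

\begin{proposition}\label{prop:upper}
Suppose that $4b_*\delta\le a_*(1-\rho)$ and $e^{-\rho u/M}<\P\{J_0=0\}$. Then the risk of this policy is at most $C(1-\rho)^{-d}e^{-\rho u/M}$, where $C$ and $d$ do not depend on $u$ or $\rho$.
\end{proposition}

\begin{proof}
The condition on $u$ gives $\tau_0>0$. Hence $A_t(j)>0$ for $j\ge i$ throughout stage $i$. In Steps 1--3 we fix $i$ and a time $t\in[\tau_{i-1},\tau_i\wedge T)$, and write $q=q^i$. Note that $A_t(i)=q_t(i)$.

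\emph{Step 1: a top-up does not decrease $G^\xi$.} We claim that $G^\xi_t\le q_t(i)$ for all $\xi\in\Xi_i$. This holds on $\Xi_{i+1}$ by (\ref{eq:tau}), and for $e_i/R_i$ because $U_t\ge0$. A move preserves the inequality, since $A_t(k)\le A_t(j)$ for $k\preceq j$. A top-up preserves it, since $G^{H_i\xi}_t$ is a weighted geometric mean of $G^\xi_t$ and $q_t(i)$. This proves the claim. The same geometric mean now gives
\begin{equation}\label{eq:topup}
G^{H_i\xi}_t\ge G^\xi_t,\qquad\xi\in\Xi_i.
\end{equation}

\emph{Step 2: the drift.} Put $\alpha_{jk}\triangleq q_t(k)/A_t(j)$ for $k\preceq j$. The chain cannot enter the set $\{k:k\preceq j\}$ from outside, and every jump from $j$ leaves this set. So by (\ref{eq:filter}), between claims
\[
\frac d{dt}\log A_t(j)\le|\nu_0|-\alpha_{jj}\big(\lambda_j+(1-\delta)|\nu_j|\big).
\]
A claim of size $y$ multiplies $A(j)$ by at most $(1+\delta)\sum_k\alpha_{jk}f_k(y)$. Hence under $\P_0$ we have $dG^\xi_t=b^\xi_tG^\xi_t\,dt$ plus the increment of a local martingale, where
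\begin{equation}\label{eq:drift}
\begin{split}
b^\xi_t\le{}&(1+\delta)\int e^{\rho y/|\xi|}\prod_j\Big(\sum_{k\preceq j}\alpha_{jk}f_k\Big)^{s_j}d\nu_0\\
&-\sum_js_j\alpha_{jj}\big(\lambda_j+(1-\delta)|\nu_j|\big)-\frac{\rho(1-\delta)p_i}{|\xi|}.
\end{split}
\end{equation}
Here $j$ runs over the support of $\xi$. We expand the product using $(\sum x_k)^s\le\sum x_k^s$ for $0<s\le1$. By (\ref{eq:integrable}), $b^\xi_t\le C_1$ for a constant $C_1$.

Let $\zeta\in(0,1]$. Call $\xi\in\Xi_i$ \emph{good} at time $t$ if $K(\xi)\le p_i$ and $\alpha_{jk}\le\zeta$ whenever $\xi_j>0$ and $k\prec j$. Let $s_*$ be the smallest positive $s_j$ that occurs in $\Xi_0$.

For good $\xi$, every term of the expanded product other than the one with all $k=j$ carries a factor at most $\zeta^{s_*}$. Also $\alpha_{jj}\ge1-n\zeta$, and $K(\xi)\le p_i$ gives $\int e^{\rho y/|\xi|}f^\xi d\nu_0\le b_*$. Enlarging $C_1$ so that also $C_1\ge a_*$, we obtain from (\ref{eq:drift}) and Lemma~\ref{lem:margin}
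\[
b^\xi_t\le\kappa_i(\rho,\xi)+2b_*\delta+C_1\zeta^{s_*}\le-\tfrac12a_*(1-\rho)+C_1\zeta^{s_*}.
\]
Choose $\zeta$ so that $C_1\zeta^{s_*}=a_*(1-\rho)/4$. Then $b^\xi_t\le-a_*(1-\rho)/4$ for every good $\xi$.

\emph{Step 3: a supermartingale.} Number the elements of $\Xi_0$ from $1$ to $N_0$ by increasing $|\xi|$, and for equal $|\xi|$ by decreasing $\sum_jj\xi_j$. Let $\ell(\xi)$ be the number of $\xi$. Every operation that changes $\xi$ increases $\ell(\xi)$.

If $\xi$ is not good, there is $\xi'\in\Xi_i$ with $\ell(\xi')>\ell(\xi)$ and $G^{\xi'}_t\ge\zeta G^\xi_t$. Indeed, if $K(\xi)>p_i$, take $\xi'=H_i\xi$ and use (\ref{eq:topup}). Otherwise $\alpha_{jk}>\zeta$ for some $k\prec j$ with $\xi_j>0$. Then $q_t(k)>0$, so $k\ge i$, and $A_t(k)>\zeta A_t(j)$. Take $\xi'=\xi^{j\to k}$.

Now put
\[
B\triangleq\frac{4N_0C_1}{a_*(1-\rho)\zeta},\qquad W^i_t\triangleq\sum_{\xi\in\Xi_i}B^{\ell(\xi)}G^\xi_t.
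\]
Note that $B\zeta\ge1$. Repeat the passage from $\xi$ to $\xi'$ until a good vector is reached. This shows that each term of $W^i_t$ that is not good is at most $(B\zeta)^{-1}$ times some good term. The drift of $W^i$ is therefore at most the sum of the good terms times
\[
\frac{N_0C_1}{B\zeta}-\frac{a_*(1-\rho)}4=0.
\]
So $W^i$ is a nonnegative $\P_0$-supermartingale on $[\tau_{i-1},\tau_i\wedge T]$. Moreover $W^{i+1}_{\tau_i}\le W^i_{\tau_i}$, because $\Xi_{i+1}\subset\Xi_i$ and $q^{i+1}_{\tau_i}\le q^i_{\tau_i}$. By optional stopping, for every $i$,
\begin{equation}\label{eq:Wbound}
\E_0\big[W^i_{\tau_i\wedge T};\ \tau_{i-1}<T,\ \tau_i\wedge T<\infty\big]\le W^0_0\le N_0B^{N_0}e^{-\rho u/M}.
\end{equation}

\emph{Step 4: the risk.} Let $O'$ be the event that $\tau_i<T$ and $J_{\tau_i}\le i$ for some $i$. Since $J$ and the tariffs are nondecreasing, $O\subset O'$. For the first such $i$ we have $J_{\tau_i}=i$. By Bayes' formula and (\ref{eq:tau}),
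\[
\P(O')=\sum_{i<n}\E_0[q^i_{\tau_i}(i);\ \tau_i<T]\le\sum_{i<n}\E_0[W^i_{\tau_i};\ \tau_i<T].
\]
Since $U_T<0$, we have $q^i_T(j)\le G_T^{e_j/R_j}$ for $j\ge i$. Hence
\[
\P(\{T<\infty\}\setminus O')\le\sum_{i\le n}\E_0[W^i_T;\ \tau_{i-1}<T\le\tau_i,\ T<\infty].
\]
By (\ref{eq:Wbound}), the risk is at most $2(n+1)N_0B^{N_0}e^{-\rho u/M}$. Finally, $B$ is a constant times $(1-\rho)^{-1-1/s_*}$.
\end{proof}

\subsection{A Lower Bound for Every Policy}

We will use Lorden's inequality \cite{Lo}. For a random walk with i.i.d.\ steps $W$ of positive mean, the expected overshoot over any nonnegative level is at most $\E[(W^+)^2]/\E W$.

\begin{proposition}\label{prop:lower}
Suppose that $\rho=1$ and $\delta=0$, or that $1<\rho<\rho_0$ and $\delta\le\delta(\rho)$. Here $\delta(\rho)>0$ depends only on $\rho$, the relation $\preceq$ and the triples $(\nu_j,\lambda_j,p_j)$. Then there is $c>0$ such that $V(u)\ge c\,e^{-\rho u/M}$ for all $u\ge0$.
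\end{proposition}

\begin{proof}
Fix a policy and put $F\triangleq O\cup\{T<\infty\}$. Below, $c$ denotes positive constants that do not depend on $u$, on the policy or on any stopping time. Define
\[
\Psi_t\triangleq\P(F\mid\F_t)\sum_jq_t(j).
\]
By (\ref{eq:bayes}), for stopping times $\sigma\le\sigma'$,
\begin{equation}\label{eq:Psi}
\Psi_\sigma\ge\E_0[\Psi_{\sigma'};\ \sigma'<\infty\mid\F_\sigma]\quad\text{on }\{\sigma<\infty\}.
\end{equation}
Define $A_t(j)$ and $G^\xi_t$ as in (\ref{eq:G}), now with the full posterior $q$ and the surplus of the given policy. Also put
\[
g^\xi_t\triangleq e^{-\rho U_t/|\xi|}\prod_jq_t(j)^{s_j}.
\]
Call $\xi$ \emph{certified} if $\Psi_\sigma\ge c\,g^\xi_\sigma$ on $\{\sigma<T\}$ for all stopping times $\sigma$. We show that every $\xi\in\Xi_0$ is certified, following the construction of $\Xi_0$.

\emph{Step 1: moves.} We claim that if $\xi$ is certified, then
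\begin{equation}\label{eq:step1}
\Psi_\sigma\ge c\,G^\xi_\sigma\quad\text{on }\{\sigma<T\}.
\end{equation}
With conditional $\P_0$-probability $e^{-|\nu_0|}$ there is no claim in $(\sigma,\sigma+1]$. On this event $\sigma+1<T$. Also, (\ref{eq:filter}) gives $q_{\sigma+1}(j)\ge cA_\sigma(j)$, because $j$ can be reached from every $k\preceq j$.

If the premium exceeds $2p_n$ during this interval, then $O$ has occurred. In that case $\Psi_{\sigma+1}=\sum_jq_{\sigma+1}(j)\ge cG^\xi_\sigma$, since $U_\sigma\ge0$. Otherwise $U_{\sigma+1}\le U_\sigma+2p_n$, and $\Psi_{\sigma+1}\ge cg^\xi_{\sigma+1}\ge cG^\xi_\sigma$.

Now (\ref{eq:step1}) follows from (\ref{eq:Psi}). Since $G^\xi\ge g^{\xi^{j\to k}}$, a move takes a certified vector to a certified vector.

\emph{Step 2: top-ups.} Let $\xi'=\xi+xe_i\in\Xi_i$, where $x>0$, $K(\xi')=p_i$, and $\xi$ is certified or zero. The case $\xi=0$ covers $\xi'=e_i/R_i$. In this step $s_j=\xi'_j/|\xi'|$. On $\{\sigma<T\}$ define, for $t\ge\sigma$,
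\begin{align*}
\bar q_t(j)&\triangleq q_\sigma(j)\,e^{-(\lambda_j+(1+\delta)|\nu_j|-|\nu_0|)(t-\sigma)}\prod_{\sigma<\sigma_k\le t}(1-\delta)f_j(Y_k),\\
\bar U_t&\triangleq U_\sigma+(1+\delta)p_i(t-\sigma)-(X_t-X_\sigma).
\end{align*}
By (\ref{eq:filter}), $\bar q_t\le q_t$. Let $\bar g^{\xi}$ and $\bar g^{\xi'}$ be defined like $g^\xi$ and $g^{\xi'}$, with $(\bar q,\bar U)$ in place of $(q,U)$. Then
\[
\bar g^{\xi'}_t=g^{\xi'}_\sigma\,e^{\bar\kappa(t-\sigma)}\,\widetilde Z_t.
\]
Here $\widetilde Z$ is the density process, with respect to $\P_0$, of the law $\widetilde\P$ under which the claims after $\sigma$ have L\'evy measure
\[
\tilde\nu(dy)\triangleq(1-\delta)e^{\rho y/|\xi'|}f^{\xi'}(y)\,\nu_0(dy),
\]
and
\[
\bar\kappa\triangleq|\tilde\nu|-\sum_js_j\big(\lambda_j+(1+\delta)|\nu_j|\big)-\frac{\rho(1+\delta)p_i}{|\xi'|}.
\]
At $\delta=0$ we have $\bar\kappa=\kappa_i(\rho,\xi')$. By Lemma~\ref{lem:margin} we can choose $\delta(\rho)$ so that $\bar\kappa\ge0$ for all the finitely many pairs $(i,\xi')$.

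From $\bar\kappa\ge0$ and $\sum_js_j|\nu_j|\ge\int f^{\xi'}d\nu_0$ we get
\[
\frac{\rho(1+\delta)p_i}{|\xi'|}\le\int\big(1-e^{-\rho y/|\xi'|}\big)\tilde\nu(dy)<\frac{\rho}{|\xi'|}\int y\,\tilde\nu(dy).
\]
So $\bar U$ drifts to $-\infty$ under $\widetilde\P$. By (\ref{eq:integrable}), $\tilde\nu$ has a finite second moment. Apply Lorden's inequality to the walk observed at the claim times. It gives a constant $h_0$ such that, with $\widetilde\P$-probability at least $1/2$, the first negative value of $\bar U$ is at least $-h_0$. This holds whatever the value of $U_\sigma$.

Let $\sigma'$ be the infimum of the times $t\ge\sigma$ at which one of the following holds:
\[
\text{(a) }\bar U_t<0,\qquad\text{(b) }\xi\ne0\text{ and }\bar q_t(i)\le\bar g^\xi_t,\qquad\text{(c) }P_t>(1+\delta)p_i.
\]
Then $U\le\bar U$ on $[\sigma,\sigma']$. If $\xi\ne0$, then $\bar g^{\xi'}$ is a weighted geometric mean of $\bar q(i)$ and $\bar g^\xi$. We claim that
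\begin{equation}\label{eq:claim}
\Psi_{\sigma'}\ge c\,\bar g^{\xi'}_{\sigma'}\quad\text{on }\{\sigma'<\infty,\ \bar U_{\sigma'}\ge-h_0\}.
\end{equation}
There are three cases.
\begin{itemize}
\item $T\le\sigma'$. Then $\Psi_{\sigma'}=\sum_jq_{\sigma'}(j)\ge\prod_j\bar q_{\sigma'}(j)^{s_j}\ge e^{-\rho h_0/|\xi'|}\,\bar g^{\xi'}_{\sigma'}$.
\item $T>\sigma'$ and (b) holds at $\sigma'$. Then $\bar g^{\xi'}_{\sigma'}\le\bar g^\xi_{\sigma'}\le g^\xi_{\sigma'}$, and $\xi$ is certified.
\item $T>\sigma'$ and (b) fails at $\sigma'$. Then $\bar U_{\sigma'}\ge0$, so $\sigma'$ is the infimum of the times satisfying (c). As $J$ is constant just after $\sigma'$, the company overcharges if $J_{\sigma'}=i$. Hence $\Psi_{\sigma'}\ge q_{\sigma'}(i)\ge\bar q_{\sigma'}(i)\ge\bar g^{\xi'}_{\sigma'}$. The last inequality uses the failure of (b) if $\xi\ne0$, and $\bar U_{\sigma'}\ge0$ if $\xi=0$.
\end{itemize}
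By (\ref{eq:Psi}), (\ref{eq:claim}) and $\bar\kappa\ge0$,
\[
\Psi_\sigma\ge c\,g^{\xi'}_\sigma\,\widetilde\P\{\sigma'<\infty,\ \bar U_{\sigma'}\ge-h_0\mid\F_\sigma\}\ge\frac c2\,g^{\xi'}_\sigma.
\]
So $\xi'$ is certified.

Thus every $\xi\in\Xi_0$ is certified. Choose one with $|\xi|=M$ and take $\sigma=0$ in (\ref{eq:step1}). Since $A_0(j)\ge\P\{J_0=0\}$ for all $j$, we get $\P(F)=\Psi_0\ge ce^{-\rho u/M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\delta=0$. Use $\rho=1-1/u$ in Proposition~\ref{prop:upper} and $\rho=1$ in Proposition~\ref{prop:lower}.
\end{proof}

\section{Post-Disorder Rate with a General Distribution}\label{sec:general}

We now consider the general model of \cite{BP}. There is one change time $\theta$, with $\P\{\theta>t\}=(1-\pi)e^{-\lambda t}$, where $\pi<1$ and $\lambda>0$. At time $\theta$ the claim rate changes from $\mu$ to an independent random variable $\Lambda$, and the claim size distribution changes from $\beta_0$ to an equivalent distribution $\beta_1$. The prior $\gamma$ of $\Lambda$ is any probability measure with compact support $S\subset(0,\infty)$.

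Let $Y$ have distribution $\beta_1$ and coefficient of variation $\varsigma$, and fix a loading $\eta>0$. The tariff is $p_0\triangleq(1+\eta)\mu\int y\,\beta_0(dy)$ before the change and $p(\Lambda)$ after it, where $p(v)\triangleq(1+\eta)v\,\E Y$. We assume that $p_0\le p(\min S)$.

A finite set $S'=\{v_1<\dots<v_n\}\subset S$ defines a model as in Section~\ref{sec:ref}. It has $\nu_0=\mu\beta_0$, $\lambda_0=\lambda$, and absorbing regimes $\nu_j=v_j\beta_1$ with tariffs $p(v_j)$. For $j\ge1$, the root $R_j$ is the number $R$ of (\ref{eq:R}). Hence Assumption (A) does not depend on $S'$, and we assume it. Let $M(S')$ be given by (\ref{eq:M}). It does not depend on the probabilities of the $v_j$. Put
\[
M^*\triangleq\sup\{M(S'):S'\subset S\text{ finite and nonempty}\}.
\]

\begin{theorem}\label{thm:general}
Under these assumptions $M^*<\infty$, and
\[
\lim_{u\to\infty}-\frac1u\log V(u)=\frac1{M^*}.
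\]
\end{theorem}

Put $\phi(x)\triangleq1+(x-1)e^x=\int_0^xse^s\,ds$. Let $(m,z)$ solve
\begin{equation}\label{eq:ode}
m'=\frac{(1+\eta)\,\E Y}{\E\,\phi\big((z+Y)/m\big)},\qquad z'=m,\qquad m(0)=\frac1R,\quad z(0)=0.
\end{equation}

\begin{theorem}\label{thm:ode}
Suppose in addition that $\beta_0=\beta_1$ and $S=[\mu,\mu e^L]$ with $L>0$. Then $M^*=m(L)$.
\end{theorem}

\begin{cor}\label{cor:constant}
In the setting of Theorem~\ref{thm:ode},
\[
1<RM^*\le\exp\Big\{2(1+\eta)\frac{\arctan\varsigma}{\varsigma}\Big\},\qquad
\lim_{\eta\downarrow0}RM^*=\exp\Big\{\frac{2\arctan\varsigma}{\varsigma}\Big\}.
\]
In the limit $L$ and $\beta_1$ are fixed, and $\arctan\varsigma/\varsigma$ is read as $1$ when $\varsigma=0$.
\end{cor}

In this setting, a company that observes the regime does best by charging the tariff. Its surplus is then a time change of the classical one, so its exponent is $R$. Thus $RM^*$ is the factor by which the required capital grows, in the limit of small risk, when the regime is hidden.

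We divide the proofs into three lemmas. For a finite nonzero measure $\xi$ on a compact interval of rates, put
\[
K^\circ(\xi)\triangleq|\xi|\exp\Big\{\frac1{|\xi|}\int\log v\,\xi(dv)\Big\}\,\E e^{Y/|\xi|}-\int v\,\xi(dv).
\]
This agrees with $K$ for weights on the post-change regimes. Integrating (\ref{eq:var}) and truncating the maximizer gives
\begin{equation}\label{eq:Kvar}
K^\circ(\xi)=\sup_h\Big\{\E[Yh(Y)]-\int I(h,v)\,\xi(dv)\Big\},
\end{equation}
where $h$ runs over bounded positive Borel functions and
\[
I(h,v)\triangleq\E\big[h(Y)\log(h(Y)/v)-h(Y)+v\big].
\]
The function $I(h,\cdot)$ is nonnegative and convex. If $\xi$ is carried by $[\min S,\infty)$, expanding the exponential as in Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:scale}
K^\circ(r\xi)\ge K^\circ(\xi)+\Big(\frac1r-1\Big)\frac{\E Y^2\,\min S}{2|\xi|},\qquad0<r<1.
\end{equation}

\begin{lemma}\label{lem:ode}
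The solution of (\ref{eq:ode}) exists on $[0,\infty)$, the function $m$ is strictly increasing, and
\begin{equation}\label{eq:mbound}
\log(Rm(x))\le2(1+\eta)\arctan\varsigma/\varsigma.
\end{equation}
For $b\ge\min S$, let $\xi^b$ consist of an atom $1/R$ at $b$ and the image of $m'(x)\,dx$ under $x\mapsto be^{-x}$, for $0<x\le\log(b/\min S)$. Then $K^\circ(\xi^b|_{[v,b]})=p(v)$ for all $v\in[\min S,b]$.
\end{lemma}

\begin{proof}
The right side of (\ref{eq:ode}) is smooth and positive for $m\ge1/R$ and $z\ge0$. Using $z$ as the variable,
\begin{equation}\label{eq:logm}
\log(Rm(x))=\int_0^{z(x)}\frac{(1+\eta)\,\E Y}{m^2\,\E\phi((z+Y)/m)}\,dz.
\end{equation}
Since $\phi(x)\ge x^2/2$ for $x\ge0$, this is at most
\[
2(1+\eta)\int_0^\infty\frac{\E Y\,dz}{(z+\E Y)^2+\varsigma^2(\E Y)^2}=2(1+\eta)\frac{\arctan\varsigma}\varsigma.
\]
This proves (\ref{eq:mbound}) and global existence.

Let $v=be^{-x}$. The measure $\xi^b|_{[v,b]}$ has mass $m(x)$. It integrates $\log(\cdot/v)$ to $z(x)$. It integrates $\cdot/v$ to a number $a(x)$, where $a'=a+m'$ and $a(0)=1/R$. Hence $K^\circ(\xi^b|_{[v,b]})=v\,k(x)$ with $k\triangleq m\,\E e^{(z+Y)/m}-a$. Differentiating,
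\[
k'=k-m'\,\E\phi\big((z+Y)/m\big)=k-(1+\eta)\E Y.
\]
By (\ref{eq:R}), $k(0)=(1+\eta)\E Y$. So $k$ is constant.
\end{proof}

Call a finitely supported measure $\xi$ on $[\min S,\max S]$ a \emph{subsolution} if $K^\circ(\xi|_{[v,\infty)})\ge p(v)$ at each of its atoms $v$. By (\ref{eq:Kvar}), deleting atoms from a subsolution leaves a subsolution.

\begin{lemma}\label{lem:compare}
Let $\xi$ be a subsolution. Suppose that for each atom $b$ of $\xi$ there is a finite measure $\chi^b$ on $[\min S,b]$, charging $b$, with $K^\circ(\chi^b|_{[v,b]})\le p(v)$ at all atoms $v\le b$ of $\xi$. Then $|\xi|\le\max_b|\chi^b|$.
\end{lemma}

\begin{proof}
Write $\xi=\sum_{l=1}^kx_l\delta_{v_l}$ with $v_1<\dots<v_k$, and fix $r\in(0,1)$. By (\ref{eq:Kvar}) and (\ref{eq:scale}), there are functions $h_l$ with
\[
d_l\triangleq\E[Yh_l(Y)]-p(v_l)\ge r\sum_{i\ge l}x_iI(h_l,v_i).
\]
Since $d_l\ge0$ and $\eta>0$, the variable $h_l(Y)$ is not almost surely equal to $v_l$. So $I(h_l,v_l)>0$.

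Define times $0=t_0\le t_1\le\dots\le t_k$ and functions $c_v$ recursively. On $[t_{l-1},t_l]$, let $c_v(t)$ grow at rate $I(h_l,v)$, starting from $c_v(0)=0$. Let $t_l$ be the first $t\ge t_{l-1}$ with $c_{v_l}(t)\ge1$. Then
\begin{equation}\label{eq:loss}
\sum_l(t_l-t_{l-1})d_l\ge r\sum_ix_i\,c_{v_i}(t_i)\ge r|\xi|.
\end{equation}

Call $l$ \emph{active} if $t_l>t_{l-1}$. In that case $c_{v_l}(t_l)=1$. The index $1$ is active. Let $b$ be the largest $v_l$ with $l$ active, so that $c_b\le1$ on $[0,t_k]$. For $v\in[v_1,b]$, let $l(v)$ be the largest active index with $v_l\le v$. The map $v\mapsto c_v(t)$ is convex and $v_{l(v)}\le v\le b$, so $c_v(t_{l(v)})\le1$.

By (\ref{eq:Kvar}) and the hypothesis, $d_l\le\int_{[v_l,b]}I(h_l,v)\,\chi^b(dv)$ for every active $l$. Therefore the left side of (\ref{eq:loss}) is at most
\[
\int_{[v_1,b]}c_v(t_{l(v)})\,\chi^b(dv)\le|\chi^b|.
\]
Let $r\uparrow1$.
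\end{proof}

\begin{lemma}\label{lem:Mbound}
Let $L=\log(\max S/\min S)$. Then $M^*\le m(L)+1/R_0$. In the setting of Theorem~\ref{thm:ode}, $M^*\le m(L)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare} with $\chi^b=\xi^b$, every subsolution has mass at most $m(L)$.

Fix a finite set $S'\subset S$. No moves are possible between post-change regimes, so by Lemma~\ref{lem:weights}(ii) every element of $\Xi_1$ is a subsolution. The post-change part of an element of $\Xi_0$ is zero or comes from an element of $\Xi_1$ by deleting atoms. So it too is zero or a subsolution.

Moves preserve total mass. Hence $M(S')$ is attained in $\Xi_1$, or at $e_0/R_0$, or at a vector just changed by $H_0$. In the first case $M(S')\le m(L)$. In the other two cases the maximizer $\xi$ satisfies $K(\xi)=p_0$ and $\xi_0\le1/R_0$. This gives the first bound.

In the setting of Theorem~\ref{thm:ode}, regard $\xi_0$ as mass at the rate $\mu$. The resulting measure has $K^\circ=K(\xi)+\lambda\xi_0\ge p(\mu)$. So it is a subsolution, and $|\xi|\le m(L)$.
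\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Finiteness of $M^*$ follows from Lemma~\ref{lem:Mbound}.

Fix $\rho\in[1/2,1)$. Over all finite $S'\subset S$, the constant $b_*$ is bounded. The constant $a_*$ is bounded away from zero, because $M(S')\le M^*$ and
\[
\int y^2\min_jf_j\,d\nu_0\ge\min(\mu,\min S)\int y^2\,(\beta_0\wedge\beta_1)(dy)>0.
\]
So one $\delta>0$ satisfies $4b_*\delta\le a_*(1-\rho)$ for all $S'$.

Partition $S$, up to a $\gamma$-null set, into finitely many Borel sets $C_j\subset[(1-\delta)v_j,(1+\delta)v_j]$, where the $v_j\in S$ are distinct and $\gamma(C_j)>0$. Let $J_t=0$ for $t<\theta$, and $J_t=j$ for $t\ge\theta$ if $\Lambda\in C_j$. Take $w_0=1$, and let $w_j$ have the law of $\Lambda/v_j$ given $\Lambda\in C_j$. This represents our model as a $\delta$-perturbed model for $S'=\{v_j\}$. By Proposition~\ref{prop:upper},
\[
\liminf_{u\to\infty}-u^{-1}\log V(u)\ge\rho/M(S')\ge\rho/M^*.
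\]

Conversely, fix a finite $S'\subset S$ and $\rho\in(1,\rho_0)$. Choose $0<\delta\le\delta(\rho)$ so small that the intervals $[(1-\delta)v_j,(1+\delta)v_j]$ are disjoint. Each has positive $\gamma$-measure. Conditioning on $\Lambda$ lying in their union gives a $\delta$-perturbed model for $S'$, and it increases the risk of any policy by at most a constant factor. By Proposition~\ref{prop:lower},
\[
\limsup_{u\to\infty}-u^{-1}\log V(u)\le\rho/M(S').
\]
Let $\rho\to1$ in both bounds, and take the supremum over $S'$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
By Lemma~\ref{lem:Mbound} it remains to show that $M^*\ge m(L)$. Put $\bar v=\mu e^L$ and fix $r\in(0,1)$. By Lemma~\ref{lem:ode} and (\ref{eq:scale}), there is $\varepsilon>0$ with
\[
K^\circ(r\xi^{\bar v}|_{[v,\bar v]})\ge p(v)+\varepsilon,\qquad v\in[\mu,\bar v].
\]
Let $S'=\{\mu e^{lL/k}:0\le l\le k\}$. Obtain $\xi$ from $r\xi^{\bar v}$ by moving all mass down to the nearest point of $S'$.

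For $v\in S'$, this leaves the mass of $[v,\bar v]$ unchanged. It multiplies the first term of $K^\circ$ by at least $e^{-L/k}$, and it does not increase the subtracted term, which is at most $\bar v\,m(L)$. So $\xi$ is a subsolution when $k$ is large.

List $S'$ as $v_1<v_2<\cdots$. For $b=v_l$ put $\chi^b\triangleq H_1H_2\cdots H_{l-1}(e_l/R)\in\Xi_1$. By the definition of the top-up, these measures satisfy the hypothesis of Lemma~\ref{lem:compare}. Hence $r\,m(L)=|\xi|\le M(S')\le M^*$. Let $r\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
The inequalities follow from Theorem~\ref{thm:ode} and Lemma~\ref{lem:ode}. As $\eta\downarrow0$ we have $R\downarrow0$, so $z(L)\ge L/R\to\infty$. Since $\phi(x)\le x^2e^x/2$ for $x\ge0$, and $1/m\le R$, the integrand in (\ref{eq:logm}) is at least
\[
\frac{2\,\E Y}{\E\big[(z+Y)^2e^{R(z+Y)}\big]}.
\]
This increases to $2\E Y/\E(z+Y)^2$ as $R\downarrow0$. Fatou's lemma now gives the lower bound that matches (\ref{eq:mbound}).
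\end{proof}

\section{A Bounded Number of Premium Changes}\label{sec:k}

By (\ref{eq:R}), $R\sim2\eta\,\E Y/\E Y^2$ as $\eta\downarrow0$. So the optimal exponent in Theorem~\ref{thm:ode} is of order $\eta$. No fixed number of premium changes achieves this order.

Let $V_k(u)$ be the minimal risk among policies that are constant on $[0,T)$ apart from at most $k$ jumps. The grid in the next proof is modeled on the one used for batched bandits in \cite{PRCS}.

\begin{proposition}\label{prop:k}
In the setting of Theorem~\ref{thm:ode}, fix $k\ge1$. There is a constant $C$ such that for all small $\eta$
\[
\limsup_{u\to\infty}-\frac1u\log V_k(u)\le C\eta^{1+1/(2^k-1)}.
\]
\end{proposition}

\begin{proof}
Put $\bar v=\mu e^L$, $\Delta_0=(\bar v-\mu)/2$ and $\Delta_k=3\eta\bar v$. Take $\eta$ so small that $\Delta_k<\Delta_0$. Define $D$ by $D\Delta_k=(D\Delta_0)^{2^{-k}}$, and put $\Delta_l=(D\Delta_0)^{2^{-l}}/D$. The $\Delta_l$ are decreasing and satisfy $\Delta_{l-1}=D\Delta_l^2$. Also, $1/D$ is a constant times $\eta^{1+1/(2^k-1)}$.

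For $0\le l\le k$ consider
\[
\P^*\triangleq\P(\,\cdot\mid\theta\le1,\ \Lambda\ge(1-\eta)\bar v),\qquad
\P^l\triangleq\P(\,\cdot\mid\theta\le1,\ \bar v-2\Delta_l\le\Lambda\le\bar v-\Delta_l).
\]
The relative entropy per unit time between Poisson rates $v,v'\ge\mu$ is at most $(v-v')^2/\mu$. By convexity, the relative entropy of $\P^*$ with respect to $\P^l$ on $\F_t$ is therefore at most $C_1(1+t\Delta_l^2)$, where $C_1$ depends only on $\mu$ and $\bar v$.

Suppose that, along a sequence $u\to\infty$, there are policies with at most $k$ jumps and risk at most $e^{-ru}$, where $r>0$. Put $c_1=1/(2(k+1)C_1)$ and $t_l=c_1ru/\Delta_l^2$. Let $B_l$ be the event that $P_t>p(\bar v-\Delta_l)$ for some $t<t_l$.

Under $\P^l$ the event $B_l$ implies overcharging, so $\P^l(B_l)=O(e^{-ru})$. The data processing inequality gives
\[
\P^*(B_l)\log\frac1{\P^l(B_l)}\le C_1(1+c_1ru)+\log2.
\]
Hence $\P^*(\bigcup_lB_l)\le1/2+o(1)$.

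Suppose that no $B_l$ occurs and that $T=\infty$. Put $t_{k+1}=\infty$. One of the $k+1$ intervals $[t_{l-1},t_l)$ contains no jump of $P$. For this $l$ we have $P_t\le p(\bar v-\Delta_{l-1})$ for all $t<t_l$. Under $\P^*$, the expected claim amount per unit time after time $1$ exceeds this premium by at least
\[
\big[(1-\eta)\bar v-(1+\eta)(\bar v-\Delta_{l-1})\big]\E Y\ge\Delta_{l-1}\E Y/3.
\]
If $l=k+1$, this contradicts $T=\infty$ almost surely. If $l\le k$, the law of large numbers gives, outside an event of $\P^*$-probability $o(1)$,
\[
U_{t_l}\le u-t_l\Delta_{l-1}\E Y/3+o(u)=u\,(1-c_1rD\,\E Y/3)+o(u).
\]
So if $r>3/(c_1D\,\E Y)$, ruin has $\P^*$-probability at least $1/2-o(1)$. This is impossible, because the risk tends to zero. Hence $r\le3/(c_1D\,\E Y)$.
\end{proof}

\section{Conclusion}

We have found the optimal Lundberg exponent of a company that must infer upward changes of its tariff from light-tailed claims and is penalized for overcharging. For finitely many regimes it comes from a finite recursion, and an explicit policy based on the posterior and the surplus attains it. For a random new rate with compact support it depends only on that support. When only the rate changes and the support is an interval starting at the old rate, the cost of not observing the change is a bounded factor in the required capital. For small loadings this factor tends to $\exp(2\arctan\varsigma/\varsigma)$, while it is unbounded for any fixed number of premium changes.

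These results concern large initial capital. We have not identified the exactly optimal policy or the subexponential factor in $V(u)$, and we have not treated priors with unbounded support or changes that lower the tariff.

\end{document}
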